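# A short convergence proof for blackbox unimodal optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence guarantee of Cutkosky et al. [2023] for black-box stochastic optimization of unimodal functions. Charging the queries to points of the domain yields one integral inequality that holds for every unimodal function. All four one-dimensional rates then follow by substitution, for the unchanged algorithm and with no burn-in condition on the budget. The same estimate handles coordinate ascent, after a necessary correction to its output rule.

## 1 BLACK-BOX OPTIMIZATION

Our subject is the maximization problem

$$\max_x F(x)=\mathbb E_Z[f(x,Z)],$$

in which an algorithm sees only noisy values $f(x,Z)$, at no more than $B$ points of its choice.

Cutkosky et al. [2023] study this problem for *unimodal* $F$. Their main result, stated as their Theorems 1–4, is that one algorithm on $[0,1]$ attains four rates without being told which one applies. Its error is $\tilde O(B^{-1/3})$ for Lipschitz $F$ and $\tilde O(B^{-2/5})$ for smooth $F$. It is $\tilde O((\gamma/B)^{1/3}+B^{-1/2})$ for Lipschitz $F$ that is steep outside a $\gamma$-neighborhood of the maximizer, and $\tilde O(B^{-1/2})$ under a polynomial growth condition.

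The original proof, which is the only one we know of, treats the function classes separately. For each of the two fast rates it chooses integer block sizes, follows the endpoints of the search interval from round to round, and solves a three-term inequality for the number of rounds. A third elimination argument is needed for coordinate ascent.

We instead fix a point $x$ and ask how fine a grid it can survive. One comparison gives the answer, which we call the *price* of $x$. Up to a constant, the number of queries is at most the integral of the price. Neither step assumes anything about $F$ beyond unimodality.

Our contributions are as follows:

- In Section 3, we obtain Theorems 1–4 from this argument. We keep the original theorem numbers, and the only result we quote is Hoeffding's inequality. The exponential remainder terms and burn-in conditions of the original bounds disappear.
- In Section 4, we use the price to analyze coordinate ascent (Theorem 5).

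Two of the printed statements need corrections. One term of the third rate omits a factor $L^{1/3}$, where $L$ is the Lipschitz constant, although the original derivation produces this factor. Also, the guarantee for coordinate ascent fails for the last iterate, so we prove it for the iterate held longest. Appendix C gives both counterexamples and checks that our bounds imply the printed ones in all other respects.

## 2 DEFINITIONS AND SETTING

A query at $x\in[0,1]^d$ returns $f(x,Z)\in[0,1]$ for a fresh independent copy of $Z$. Throughout, $B\ge3$, $0<\delta<1/2$, and

$$\Lambda=24\log(B/\delta).$$

**Definition 1 (Unimodality).** *A function $F:[0,1]\to[0,1]$ is unimodal if, for some $x_\star$, it is nondecreasing on $[0,x_\star]$ and nonincreasing on $[x_\star,1]$. A function on $[0,1]^d$ is unimodal if it is unimodal on every axis-parallel line.*

**Definition 2.** *A point is a $\tau$-approximate local optimum if no change of a single coordinate increases $F$ by more than $\tau$.*

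## 3 ALGORITHM AND ANALYSIS IN ONE DIMENSION

In this section $F:[0,1]\to[0,1]$ is unimodal with maximizer $x_\star$. Complete proofs are in Appendix A.

### 3.1 PREVIOUS WORK

Shrinking an interval by comparing function values goes back to Kiefer [1953]. Yu and Mannor [2011] and Combes and Proutière [2014] handle noise by querying a few points repeatedly. The latter express their general bound through the drop of $F$ across subintervals, a quantity related to $D_\lambda$ below. Cutkosky et al. [2023] instead compare averages over blocks of points. Local averages are also used to build confidence bands for shape-restricted curves [Dümbgen, 2003].

The algorithm below is that of Cutkosky et al. [2023], as is the idea of testing an outer block against a block next to $x_\star$. Our Lemmas 1, 2 and 5 are streamlined forms of their arguments. What we add is the pointwise estimate in Lemma 3 and its integration in Lemma 4.

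This way of counting has precedents. Bounding samples one arm at a time is standard for finitely many arms [Even-Dar et al., 2006]. Integral bounds on query counts are known in Lipschitz optimization [Hansen et al., 1991, Bachoc et al., 2021], where the algorithms are given a Lipschitz constant.

### 3.2 ALGORITHM

The inputs are $B$, $\delta$ and a threshold $\tau\ge0$. Put $\delta_t=6\delta/(\pi^2t^2)$ and $\mathrm{GAP}_t=2^{-t}$.

> **Algorithm 1: Round $t$ on the interval $\Delta_t$**
>
> 1. Query once each of the $N_t=1+2^t|\Delta_t|$ multiples of $2^{-t}$ in $\Delta_t$. A *block* is a nonempty set of consecutive points of this grid.
> 2. For a block $I$ of $n$ points with average observation $m(I)$, set $\rho(I)=\sqrt{\log(2N_t/\delta_t)/n}$. Set $\mathrm{LCB}(I)=m(I)-\rho(I)$ and $\mathrm{UCB}(I)=m(I)+\rho(I)$.
> 3. Say that $J$ *beats* $I$ if $\mathrm{LCB}(J)>\mathrm{UCB}(I)+\tau$. For each such pair, delete all $x<\min I$ if $\max I\le\min J$, and all $x>\max I$ if $\max J\le\min I$.
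> 4. Return the remaining interval $\Delta_{t+1}$ and a block $I_{\rm best}$ of largest LCB.

> **Algorithm 2: One-dimensional optimization**
>
> 1. Starting from $\Delta_1=[0,1]$, run rounds $1,\dots,T$, where $T$ is determined by $\sum_{t\le T}N_t\le B<\sum_{t\le T+1}N_t$.
> 2. Return a uniformly random point $\hat x$ of the block $I_{\rm best}$ of round $T$.

The stopping and output rules are stated as they are used in the original proofs. The original radius $\rho$ carries an unspecified universal factor $h$. We take $h=1$; any larger value merely multiplies $\Lambda$ by $h^2$. If the interval ever becomes empty, the algorithm stops. This does not happen on the event $E$ below.

Write $\bar F(I)$ for the average of $F$ over a block. Let $E$ be the event that $\mathrm{LCB}(I)\le\bar F(I)\le\mathrm{UCB}(I)$ for every block of every round. Define

$$\varepsilon_t(u)=\sqrt{\Lambda/(2^tu)}.$$

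**Lemma 1.** *We have $\Pr(E)\ge1-\delta$. If $1\le t\le T$ and $\varepsilon_t(u)\le1$, then every open interval of length $u$ in $\Delta_t$ contains a block of round $t$ with $\mathrm{UCB}-\mathrm{LCB}\le\varepsilon_t(u)$.*

**Lemma 2.** *On $E$, a round deletes $x$ only if its best block satisfies $\bar F(I_{\rm best})>F(x)+\tau$. Moreover, $x_\star\in\Delta_t$ and $N_t\ge3$ for all $t\le T+1$.*

### 3.3 CONVERGENCE ANALYSIS

Consider the segment from $x$ to $x_\star$, and mark off a fraction $\lambda$ of it at each end. The point $x$ is deleted once the grid is fine enough to tell these two pieces apart.

**Definition 3 (Price).** *Write $x_\theta=x_\star+\theta(x-x_\star)$. For $0<\lambda\le1/2$, let*

$$D_\lambda(x)=F(x_\lambda)-F(x_{1-\lambda})-\tau,\qquad P_\lambda(x)=\frac{8\Lambda}{\lambda|x-x_\star|\,D_\lambda(x)^2},$$

*with $P_\lambda(x)=\infty$ when $D_\lambda(x)\le0$.*

The parameter $\lambda$ belongs to the analysis only, so we may choose it to suit $F$.

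**Lemma 3.** *On $E$, if $x\in\Delta_t$ and $t\le T+1$, then $2^t\le P_\lambda(x)$.*

Round $t$ makes about $2^t$ queries per unit length of $\Delta_t$. Since these densities double, the total density of queries near $x$ is comparable to the last one, which Lemma 3 bounds.

**Lemma 4.** *On $E$,*

$$B<3\int_0^1\min\{2^{T+1},P_\lambda(x)\}\,dx.\tag{1}$$

*In particular, $\mathrm{GAP}_T<6/B$. If $K,z,r>0$ and $P_\lambda(x)\le K|x-x_\star|^{-2z-1}$ whenever $|x-x_\star|\ge r$, then*

$$B<\frac{12r}{\mathrm{GAP}_T}+\frac{3K}{z\,r^{2z}}.\tag{2}$$

Low prices therefore force the final grid to be fine. A fine grid in turn gives a good output.

**Lemma 5.** *If $F(x_\star)-F(x)\le A|x-x_\star|^z$ for all $x$, where $A,z>0$, then*

$$F(x_\star)-\mathbb E[F(\hat x)\mid E]\le2A^{\frac1{2z+1}}(\Lambda\,\mathrm{GAP}_T)^{\frac z{2z+1}}.$$

The first two rates need only $\mathrm{GAP}_T<6/B$.

**Theorem 1.** *If $F$ is $L$-Lipschitz, then*

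$$F(x_\star)-\mathbb E[F(\hat x)\mid E]\le2(L\Lambda\,\mathrm{GAP}_T)^{1/3}\le2\left(\frac{6L\Lambda}B\right)^{1/3}.$$

**Theorem 2.** *If $F$ is differentiable, $F'$ is $\beta$-Lipschitz and $F'(x_\star)=0$, then*

$$F(x_\star)-\mathbb E[F(\hat x)\mid E]\le2\left(\frac{18\beta\Lambda^2}{B^2}\right)^{1/5}.$$

The other two rates come from (2). Each of the following assumptions makes the price decay like a power of $|x-x_\star|$.

**Assumption 1.** *For some $\gamma\ge0$ and $M>0$, we have $|F(x)-F(x')|\ge M|x-x'|$ whenever $x,x'$ lie on the same side of $x_\star$, both at distance at least $\gamma$ from it.*

**Theorem 3.** *Let $F$ be $L$-Lipschitz and satisfy Assumption 1, and put $\Gamma=\gamma+\tau/M$. Then*

$$F(x_\star)-\mathbb E[F(\hat x)\mid E]\le\max\left\{8\left(\frac{L\Gamma\Lambda}B\right)^{1/3},\ 25\left(\frac LM\right)^{1/3}\sqrt{\frac\Lambda B}\right\}.$$

**Assumption 2.** *For some $A_1,A_2,z>0$ and all $x$,*

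$$A_1|x-x_\star|^z\le F(x_\star)-F(x)\le A_2|x-x_\star|^z.$$

**Theorem 4.** *Let $F$ satisfy Assumption 2, and let $\tau=0$. On $E$, and hence with probability at least $1-\delta$,*

$$F(x_\star)-F(\hat x)\le\frac{3^z}{2^z-1}\left(\frac{A_2}{A_1}\right)^{1+\frac1{2z}}\sqrt{\frac{72(4+1/z)\Lambda}B}.$$

## 4 HIGHER DIMENSIONS VIA COORDINATE ASCENT

Now let $F$ be unimodal on $[0,1]^d$. The following procedure is the coordinate ascent of Cutkosky et al. [2023], except in step 4, where they return the last iterate.

> **Algorithm 3: Coordinate ascent from an arbitrary point $w^1$**
>
> 1. In stage $s$, start a copy of Algorithm 2 on each of the $d$ axis-parallel lines through $w^s$. Each copy has threshold $\tau$, confidence parameter $6\delta/(\pi^2ds^2)$ and no budget cap.
> 2. Perform *sweeps*, in each of which every copy makes one query, until some copy $j$ deletes $w^s_j$.
> 3. Form $w^{s+1}$ by replacing $w^s_j$ with a uniformly random point of that copy's $I_{\rm best}$, and begin the next stage.
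> 4. Stop after $\lfloor B/d\rfloor$ sweeps in total. Return $w^s$ for a stage $s$ with the most sweeps.

**Theorem 5.** *Let $F$ be $L$-Lipschitz on every axis-parallel line, and let*

$$\tau\ge\max\left\{\frac dB,\ 11\left(\frac{dL\log^2(B/\delta)}B\right)^{1/4}\right\}.$$

*With probability at least $1-2\delta$, Algorithm 3 returns a $3\tau$-approximate local optimum.*

A point that is not such an optimum has a low price along some coordinate, so its stage is short. There are few stages, so the longest one is not short. To count the stages we use the multiplicative drift argument of Doerr and Goldberg [2010] in place of the original stopping-time lemma. The proof is in Appendix B.

## 5 CONCLUSION

The four rates of Algorithm 2 come from one fact: a point survives only while the grid density is at most its price. The assumptions on the function class serve only to bound that price and to bound $F$ near its maximizer. Inequality (1) holds for every unimodal function, continuous or not, so it also applies to other classes. We have not examined whether it has a matching lower bound for each instance.

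## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 1

Hoeffding [1963] shows that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\rho$ with probability at most $2e^{-2n\rho^2}$. Given the earlier rounds, each of the at most $N_t^2$ confidence intervals of round $t$ thus fails with probability at most $\delta_t/N_t^2$. Since $\sum_t\delta_t=\delta$, we get $\Pr(E)\ge1-\delta$.

If $\varepsilon_t(u)\le1$, then $2^tu\ge\Lambda\ge2$, so the interval contains $n\ge2^tu-1\ge2^{t-1}u$ grid points. Since $t,N_t\le B$, we have $2N_t/\delta_t\le4B^3/\delta\le(B/\delta)^3$. The block of these points therefore has $(2\rho)^2\le12\log(B/\delta)/n\le\varepsilon_t(u)^2$. ∎

### A.2 PROOF OF LEMMA 2

By symmetry, consider a block $J$ that beats $I$ with $\max I\le\min J$, and any $x\le\min I$. On $E$,

$$\bar F(I)+\tau<\mathrm{LCB}(J)\le\min\{\bar F(J),\bar F(I_{\rm best})\}.$$

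Hence some $q\in J$ has $F(q)>\bar F(I)$. As $I\subset[x,q]$, unimodality gives $\bar F(I)\ge\min\{F(x),F(q)\}$. So $F(x)\le\bar F(I)$, which proves the first claim.

In particular $x\ne x_\star$, even for $x=\min I$. An endpoint that moves therefore stays strictly on its own side of $x_\star$. Thus $\Delta_{t+1}$ contains $x_\star$ and has distinct endpoints. These are multiples of $2^{-t}$, so $N_{t+1}\ge3$. Finally, $N_1=3$. ∎

### A.3 PROOF OF LEMMA 3

We may assume $D_\lambda(x)>0$ and, by symmetry, $x<x_\star$. Put $u=\lambda(x_\star-x)$ and $\varepsilon=\varepsilon_{t-1}(u)$. The claim is equivalent to $D_\lambda(x)\le2\varepsilon$. This is trivial if $\varepsilon>1$, which covers $t=1$.

Otherwise, Lemma 1 gives blocks $I\subset(x,x+u)$ and $J\subset(x_\star-u,x_\star)$ of round $t-1$ whose confidence intervals have length at most $\varepsilon$. Since $x$ survived that round, $J$ did not beat $I$. As $F$ is nondecreasing on $[x,x_\star]$,

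$$F(x_\lambda)-\varepsilon\le\mathrm{LCB}(J)\le\mathrm{UCB}(I)+\tau\le F(x_{1-\lambda})+\varepsilon+\tau.\qquad∎$$

### A.4 PROOF OF LEMMA 4

Since $N_t\ge3$, we have $N_t\le\frac32(N_t-1)=\frac32\,2^t|\Delta_t|$. The stopping rule gives

$$B<\sum_{t\le T+1}N_t\le\frac32\int_0^1\ \sum_{t\le T+1:\ x\in\Delta_t}2^t\ dx.$$

The inner sum is less than twice its largest term, and that term is at most $\min\{2^{T+1},P_\lambda(x)\}$ by Lemma 3. This proves (1).

Bounding the integrand of (1) by $2^{T+1}$ gives $\mathrm{GAP}_T<6/B$. Using this bound only where $|x-x_\star|<r$ gives

$$B<3\cdot2r\cdot2^{T+1}+6K\int_r^\infty y^{-2z-1}\,dy,$$

which is (2). ∎

### A.5 PROOF OF LEMMA 5

Choose $u$ with $Au^z=\varepsilon_T(u)$. The common value is $\varepsilon=A^{1/(2z+1)}(\Lambda\,\mathrm{GAP}_T)^{z/(2z+1)}$. Given the observations, $F(\hat x)$ has mean $\bar F(I_{\rm best})$, so it suffices to show $\bar F(I_{\rm best})\ge F(x_\star)-2\varepsilon$ on $E$.

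This is immediate if $\varepsilon>1$, or if all of $\Delta_T$ lies within $u$ of $x_\star$. Otherwise $\Delta_T$ contains $(x_\star-u,x_\star)$ or $(x_\star,x_\star+u)$. The block $J$ that Lemma 1 provides there satisfies

$$\bar F(I_{\rm best})\ge\mathrm{LCB}(I_{\rm best})\ge\mathrm{LCB}(J)\ge\bar F(J)-\varepsilon\ge F(x_\star)-2\varepsilon.\qquad∎$$

### A.6 PROOFS OF THEOREMS 1–4

Write $y=|x-x_\star|$.

*Proof of Theorems 1 and 2.* Apply Lemma 5 with $(A,z)=(L,1)$ and $(A,z)=(\beta/2,2)$ respectively, and use $\mathrm{GAP}_T<6/B$. ∎

*Proof of Theorem 3.* The segment from $x_{1/8}$ to $x_{7/8}$ has length $3y/4$, of which at most $\gamma$ lies within distance $\gamma$ of $x_\star$. For $y\ge2\Gamma$, Assumption 1 therefore gives

$$D_{1/8}(x)\ge M(3y/4-\gamma)-\tau\ge My/4.$$

So $P_{1/8}(x)\le K/y^3$ with $K=1024\Lambda/M^2$. Apply (2) with $z=1$ and $r=\max\{2\Gamma,\sqrt{6K/B}\}$. Its last term is at most $B/2$, so $\mathrm{GAP}_T<24r/B$. Substitute this in Theorem 1, noting that $2\cdot48^{1/3}<8$ and $2(768\sqrt6)^{1/3}<25$. ∎

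*Proof of Theorem 4.* Put $\kappa=A_2/A_1\ge1$, $c=3^z/(2^z-1)$ and $\lambda=\kappa^{-1/z}/3$. Assumption 2 gives

$$D_\lambda(x)\ge A_1(2y/3)^z-A_2(\lambda y)^z=A_1y^z/c.$$

So $P_\lambda(x)\le K/y^{2z+1}$ with $K=24\Lambda\kappa^{1/z}c^2/A_1^2$. Define $r$ by $r^{2z+1}=K\,\mathrm{GAP}_T$. Since $\hat x\in\Delta_T$, Lemma 3 gives $|\hat x-x_\star|\le r$. Inequality (2) reads $B<(12+3/z)K/r^{2z}$. Hence

$$F(x_\star)-F(\hat x)\le A_2r^z\le A_2\sqrt{(12+3/z)K/B},$$

which is the stated bound. ∎

## B PROOF FOR SECTION 4

*Proof of Theorem 5.* Put $\ell=\log(B/\delta)$. We may assume $L>0$ and $\tau<1/3$, so that $B>3d$. By Lemma 1 and a union bound, all confidence intervals of all copies are valid with probability at least $1-\delta$. In any completed round of any copy, the argument of the logarithm in $\rho$ is

$$2(\pi^2/6)^2N_t\,d\,s^2t^2/\delta\le(B/\delta)^6.$$

So Lemmas 1–3 apply to each copy with $\Lambda$ replaced by $48\ell$, and with $T$ its number of completed rounds.

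*There are few stages.* Let $G_s$ be the event that $w^s$ is reached and all confidence intervals of earlier stages are valid. The event $G_{s+1}\subset G_s$ is determined before $w^{s+1}$ is drawn. On it, by Lemma 2, the conditional mean of $2-F(w^{s+1})$ is at most

$$2-F(w^s)-\tau\le(1-\tau/2)(2-F(w^s)).$$

Iterating gives

$$\Pr(G_{k+1})\le\mathbb E\big[(2-F(w^{k+1}))\mathbf 1_{G_{k+1}}\big]\le2e^{-k\tau/2}.$$

This is at most $\delta$ for $k=\lceil2\ell/\tau\rceil\le3\ell/\tau$. So with probability at least $1-2\delta$, all confidence intervals are valid and there are at most $k$ stages. The number of sweeps in the longest stage is then at least

$$\frac{\lfloor B/d\rfloor}k\ge\frac{B\tau}{6d\ell}\ge\frac{11^4L\ell}{6\tau^3}>\frac{2304L\ell}{\tau^3}.$$

*Stages at bad points are short.* Suppose $w^s$ is not a $3\tau$-approximate local optimum. On some line through it, its coordinate $x$ satisfies $F(x_\star)-F(x)>3\tau$. Choose $\lambda<1/6$ with $\lambda|x-x_\star|=\tau/(2L)$. The Lipschitz condition gives $D_\lambda(x)>\tau$, and so $P_\lambda(x)\le768L\ell/\tau^3$.

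Every round $t$ that this copy begins has $x\in\Delta_t$, and hence $2^t\le P_\lambda(x)$ by Lemma 3. Since $N_t\le\frac32\,2^t$, the copy makes at most $3P_\lambda(x)\le2304L\ell/\tau^3$ queries. Stage $s$ is therefore not the longest. ∎

## C COMPARISON WITH THE PRINTED STATEMENTS

Nothing here is needed for the proofs above. We write $C$ for the unspecified constant of Cutkosky et al. [2023].

All examples use the noiseless oracle $f=F$. Every radius $\rho$ is at least $B^{-1/2}$. By the proof of Lemma 2, a point is then deleted only if some queried value exceeds its own by more than $B^{-1/2}$. We also use that every multiple of $2^{-t}$ is at distance at least $2^{-t}/3$ from $1/3$.

**Theorems 1 and 2.** Our bounds imply the printed ones with $C=4$.

**Theorem 3.** The explicit form of the printed result is their Theorem 6, a maximum of three terms. Our bound omits the first term and matches the second for an absolute $C$. It matches the third after restoring the factor $L^{1/3}$, which is lost when the original proof substitutes its bound on $\mathrm{GAP}_T$ into Theorem 1.

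Without this factor the statement is false. Take $\tau=0$ and

$$F(x)=1-y/2-\min\{1/2,B^2y\},\qquad y=|x-1/3|.$$

Here $\gamma=0$, $M=1/2$ and $L=B^2+1/2$, so the printed bound tends to zero as $B\to\infty$.

However, every queried value is at most $1/2$. If this holds before round $t$, then no point with $y\le B^{-1/2}$ has been deleted, so $B\ge N_t\ge2^tB^{-1/2}$. The points of round $t$ then have $y\ge B^{-3/2}/3$, and hence value at most $1/2$. The error is thus at least $1/2$.

**Theorem 4.** The printed bound is a maximum of two terms. Using $2^\theta-1\le\theta$ for $\theta=2z/(2z+1)$, the second term is at least

$$\frac C2\,12^z\left(\frac{A_2}{A_1}\right)^{1+\frac1{2z}}\sqrt{\frac{72(4+1/z)\log(B/\delta)}B}.$$

Since $2^z-1\ge z\log2$, this exceeds our bound whenever $C\ge15/z$. The printed theorem chooses $C$ after $F$, so it follows as stated.

No single $C$ works for all $z$. Take $F(x)=1-|x-1/3|^z$ with $z=B^{-3/4}$ and $B$ large. While nothing has been deleted, $2^t\le B$, so every queried value is at most $1-(3B)^{-z}\le z\log(3B)<B^{-1/2}$. Hence nothing is ever deleted, and the error tends to $1$. For fixed $C$ and $\delta$, the printed budget condition holds and the printed bound tends to $0$.

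**Theorem 5.** The printed threshold satisfies our hypothesis for $C\ge1$. The original proof argues that some iterate is a $3\tau$-approximate local optimum, which our theorem implies. The last iterate need not be one.

Take $d=2$, $\delta=1/5$, $L=2$, $w^1=(0,0)$ and $F(x,y)=ax+xy/2$ with $0<a\le1/2$. Let $B=2\sum_{t\le T}(2^t+1)$ with $T$ large, so that the printed $\tau$ is small. The second copy sees a constant function and deletes nothing.

The first copy sees $ax$. On the full grid of round $t$, it deletes $0$ exactly when $a>a_t$, where

$$a_t=\min\frac{\tau+\rho(I)+\rho(J)}{\operatorname{mid}(J)-\operatorname{mid}(I)}.$$

Here $\operatorname{mid}$ denotes the midpoint, and the minimum is over distinct blocks with $0\notin I$ and $\max I\le\min J$. For large $T$ we have $a_T<1/2$.

If $a_t\le1/2$, both minimizing blocks have at least two points. Halving the grid spacing preserves their midpoints and multiplies their sizes by at least $3/2$. The logarithm in $\rho$ grows by a smaller factor, because it exceeds $\log64$ and increases by at most $\log8$. So $a_{t+1}<a_t$. It follows that $a_T<a_t$ for every $t<T$.

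For $a$ slightly above $a_T$, the first move therefore follows the very last sweep. The block $I_{\rm best}$ ends at $1$, so with probability at least $1/2>2\delta$ the last iterate is $(x,0)$ with $x\ge1/2$. Changing its second coordinate to $1$ gains at least $1/4>3\tau$.
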